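# What Conversations Save in Computation: Tight Trade-offs for Conversational Bandits with Approximate Response Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Conversational bandits question a user about key terms while selecting large language model (LLM) responses. Recent work proposes these questions as a substitute for expensive computation. We determine how much computation they replace when responses are reached through a retrieval oracle with additive error $\varepsilon$, and rewards are linear in $d$ features with Gaussian noise.

Suppose a policy has $B$ conversations and $Q$ oracle calls, with $Q$ above a fixed polynomial. For every key-term set, the minimax regret per round at long horizons is
$$\Theta\big(\min\{1,\varepsilon\sqrt{1+\Psi}\}\big),\qquad \Psi=\min_\pi\operatorname{tr}\big((\log Q)I+BV_\pi\big)^{-1},$$
where $V_\pi$ is the information matrix of a distribution $\pi$ on key terms. For small $\varepsilon$ and key terms containing an orthonormal basis, $d^2$ conversations therefore achieve what otherwise takes $e^{\Omega(d)}$ calls.

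For such key terms we prove two finer laws. The first gives the order of the loss in excess of $\varepsilon$, for small $\varepsilon$, $Q\le e^{c_0d}$, arbitrary pools and history-dependent oracles. The second gives the exact high-dimensional loss, when it is below one, for pools of subexponential size. Finally, on an explicit family of pools with polynomial-time approximate retrieval, learning is NP-hard without conversations and efficient with them.

## 1 Introduction

An LLM can answer one request in many styles, and a service must learn which style its user prefers. Conversational bandits model this task with two kinds of feedback: ratings of displayed responses, and answers about key terms such as "formal" or "humorous" (Zhang et al. 2020). Dai et al. (2025) study the multi-agent version, in which each device has its own response pool. Their algorithm, MACO, drops the G-optimal design used in phase elimination and asks questions to cover poorly explored directions.

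This suggests that conversation can replace computation, but existing theory does not establish it. MACO's regret guarantee is $\widetilde O(\sqrt{dMT})$ for $M$ agents and $T$ rounds. Its lower bound has the same order even with a question in every round. For one agent with a listed pool, phase elimination reaches that rate in polynomial time without any question.

The difference appears when the pool is too large to list. A vector index or prompt optimizer then takes a target direction and returns a response that is nearly best for it. A system that knew the user's preference would call this routine once and lose at most its error $\varepsilon$. A system that must learn the preference faces three difficulties.

❶ A response cannot be rated before it is retrieved. It may not be retrieved until the query already resembles the preference.

❷ Broad search requires large query perturbations, and retrieval error grows with the norm of the query.

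❸ Key terms may cover the feature space unevenly, and both questions and queries may be adaptive. A lower bound must account for every way of combining them.

The contributions are as follows.

- **Model Formulation.** We add approximate retrieval and a computation budget to the multi-agent conversational bandit with Gaussian noise.
- **Algorithm Design.** We give RACE (Retrieval And Conversational Exploration). It never lists a pool and needs no coverage condition on key terms.
- **Theoretical Analysis.** We prove bounds that match up to absolute constants for every key-term set, at long horizons and above a polynomial call budget (Theorem 1). For key terms containing an orthonormal basis, we determine the excess loss (Theorem 2) and, for subexponential pools, the exact exchange rate (Theorem 3).
- **Computational Separation.** Unless NP = RP, there are pools on which efficient learning needs conversations even when the retriever's code is public (Theorem 4).

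## 2 System Model

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|x\|_V=\sqrt{x^\top Vx}$. Constants $c,C$ are positive and absolute.

### 2.1 Multi-Agent Response Selection

There are $M$ agents, one server and $T$ rounds. Put $N=MT$. Agent $m$ has a fixed pool $\mathcal A_m$ of at most $A$ arms (response embeddings) in the unit ball of $\mathbb R^d$. The unknown preference $\theta$ satisfies $\|\theta\|\le1$.

In round $t$, agent $m$ shows an arm $x_{m,t}$ and observes $\langle\theta,x_{m,t}\rangle$ plus independent $\mathcal N(0,1)$ noise. The regret is
$$R=\sum_{m,t}\Delta_m(x_{m,t}),\qquad \Delta_m(x)=\max_{x'\in\mathcal A_m}\langle\theta,x'-x\rangle .$$

### 2.2 Conversational Mechanism

The key terms form a known, finite, nonempty subset $\mathcal K$ of the unit ball. A conversation about $k\in\mathcal K$ returns $\langle\theta,k\rangle$ plus independent $\mathcal N(0,1)$ noise. A policy may hold at most $B$ conversations in total, at times of its choosing.

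### 2.3 Approximate Retrieval

Pools are unknown to the policy. Fix $\varepsilon\in(0,1]$. On a query $w\in\mathbb R^d$, the oracle of agent $m$ returns some $x\in\mathcal A_m$ with
$$\langle w,x\rangle\ge\max_{x'\in\mathcal A_m}\langle w,x'\rangle-\varepsilon\|w\|. \tag{1}$$
For unit arms, this is an error of $\varepsilon$ in cosine similarity. The oracle's choice may depend on $\theta$ and on the past.

A policy makes at most $Q$ calls in total and shows only arms it has retrieved. Put $q=\log Q$. An *instance* consists of the pools, the oracles and $\theta$.

## 3 Algorithm Design

RACE simulates the error of its next estimate and uses the oracle to find arms that this error would mislead it about. It plans to sample those arms. The parameters are
$$S=\lceil3d\log(1+N)\rceil+1,\quad J=\lceil\sqrt Q\rceil,\quad\lambda=\tfrac12\log J,\quad n_p=2^{p-1}S,\quad b_p=\lfloor Bn_p/T\rfloor .$$
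Phase $p=1,2,\dots$ lasts $2n_p$ rounds, and $\hat\theta_0=0$. The last phase ends at round $T$ and asks no questions. If $T\le2S$, each agent simply retrieves one arm and shows it throughout.

Questions follow a greedy order that every participant can compute:
$$\Lambda_0=\lambda I,\qquad k_{i+1}\in\arg\max_{k\in\mathcal K}\|\Lambda_i^{-1}k\|,\qquad\Lambda_{i+1}=\Lambda_i+k_{i+1}k_{i+1}^\top .$$

### 3.1 RACE on the Local Agent

**Algorithm 1** (agent $m$, phase $p$).

1. Download $\hat\theta_{p-1}$. Set all arm weights $u_m(x)$ to zero.
2. *Planning step.* Download $V$ and draw independent $\zeta_1,\dots,\zeta_J\sim\mathcal N(0,V^{-1})$. Call the oracle at the $2J$ points $\hat\theta_{p-1}\pm12\zeta_j$. Choose the query–answer pair $(w,x)$ with the largest $\langle w,x\rangle$, and upload its arm as $x_m$.
3. If the server sends a number $s$, multiply all weights by $1-\frac1{4d}$, add $1/s$ to $u_m(x_m)$, and return to step 2.
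4. Once the server sends "stop", show each $x$ exactly $\lceil u_m(x)\rceil$ times and record its mean reward $\bar r_x$. Fill the rest of the phase with the last $x_m$.
5. Ask this agent's share of $k_1,\dots,k_{b_p}$, which are dealt evenly among the agents, and obtain fresh answers $\tilde r_i$.
6. Upload $Y_m=\sum_xu_m(x)\bar r_x\,x+\sum_i\tilde r_ik_i$.

### 3.2 RACE on the Cloud Server

**Algorithm 2** (phase $p$).

1. Broadcast $V=\Lambda_{b_p}+\sum_m\sum_xu_m(x)xx^\top$.
2. Receive the arms $x_m$ and compute $s=\sum_m\|x_m\|_{V^{-1}}^2$.
3. If $s>4d/n_p$, send $s$, update the weights as the agents do, and return to step 1. Otherwise send "stop".
4. At the end of the phase, broadcast $\hat\theta_p=V^{-1}\sum_mY_m$.

### 3.3 Comparison with Phase Elimination

Phase elimination, including MACO's variant, works through an explicit active set. RACE handles only arms that the oracle returns.

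Its regularizer $\lambda\asymp\log Q$ explains the trade-off. A larger regularizer shortens the perturbations and so reduces retrieval error. It also biases the estimate by up to $\sqrt\lambda$ in $V$-norm. The best of $J$ random perturbations covers a bias of order $\sqrt{\log J}$, which sets the affordable value of $\lambda$. Conversations shorten the perturbations without adding bias.

## 4 Performance Analysis

For a distribution $\pi$ on $\mathcal K$, let $V_\pi=\sum_k\pi(k)kk^\top$. Define the Bayesian A-optimal design value
$$\Psi=\min_\pi\operatorname{tr}(qI+BV_\pi)^{-1}.$$

**Theorem 1 (Regret Bounds).** *The following hold for every key-term set and every $B\ge0$.*

1. ***Upper bound.*** *Let $\delta\in(0,1)$ and $Q\ge(9MS^2/\delta)^4$. RACE respects both budgets and transmits $O(d^3M\log^2(1+N))$ scalars. With probability at least $1-\delta$,*
$$R\le C\Big(\varepsilon N\sqrt{1+\Psi}+\sqrt{dN\log(AQ)}+Md\log^2(1+N)\Big).$$
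*If $B\le N$, each agent needs at most one question per round.*

2. ***Lower bound.*** *For every $T$, every $Q\ge2$ and every policy, there is an instance on which, with probability at least $1/2$,*
$$R\ge cN\min\{1,\varepsilon\sqrt{1+\Psi}\}.$$
*The instance has two arms per pool and a deterministic, memoryless oracle.*

**Remark 1.** Regret never exceeds $2N$. For $Q$ as in part 1, the bounds therefore match once $\varepsilon^2N\ge d\log(AQ)$ and $\varepsilon T\ge d\log^2(1+N)$. The second term of the upper bound is the usual $\widetilde O(\sqrt{dMT})$ statistical cost when $Q$ is polynomial. Communication is independent of $A$ and $Q$, but its bound exceeds MACO's by a factor $\widetilde O(d)$.

**Remark 2.** Three cases show what $\Psi$ measures. The calculations are in Appendix A.3.

- If $\mathcal K$ contains an orthonormal basis, then
$$\Psi=\frac{d}{\log Q+B/d}.$$
In this formula, $d$ conversations equal a factor $e$ in the number of calls. With $B=0$ and $Q=\operatorname{poly}(d)$, retrieval error is amplified by $\sqrt{d/\log d}$, until the loss reaches a constant. For small $\varepsilon$, loss $O(\varepsilon)$ requires $\Omega(d^2)$ conversations or $e^{\Omega(d)}$ calls.
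- The coverage condition of Dai et al. requires $\max_k\langle k,u\rangle\ge\beta$ for all unit $u$. It gives $\Psi\le d/(q+\beta^2B/d)$.
- If the span of $\mathcal K$ has codimension $h$, then $\Psi\ge h/q$ for every $B$. More conversations cannot compensate for a narrow vocabulary.

A policy that knows $\theta$ loses at most $\varepsilon$ per round. The next two theorems measure how closely a learner can approach that value. Take $M=1$. Define the *long-run loss* $L_A(B,Q)$ as the infimum of all $\ell$ with the following property: for every sufficiently large $T$, some policy has $\Pr[R\le\ell T]\ge3/4$ on all instances with at most $A$ arms. Write $L_\infty$ when all finite pools are allowed.

**Theorem 2 (Excess Loss).** *There is an absolute $c_0>0$ with the following property. If $\mathcal K$ contains an orthonormal basis, $\varepsilon\le c_0$ and $(2d)^4\le Q\le e^{c_0d}$, then*
$$L_\infty(B,Q)-\varepsilon=\Theta\big(\min\{1,\varepsilon\Gamma\}\big),\qquad\Gamma=\min\left\{\sqrt{\frac d{\log Q}},\ \frac d{\sqrt B},\ \frac{d^3}{B\log Q}\right\}.$$

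**Remark 3.** There are three regimes.

| Conversation budget | Excess loss, before the cap at a constant |
|---|---|
| $B\le dq$ | Same order as with no conversations |
| $dq\le B\le d^4/q^2$ | Falls as $B^{-1/2}$, at an order independent of $Q$ |
| $B\ge d^4/q^2$ | Falls as $1/(B\log Q)$ |

The lower bound holds at every horizon. For fixed $d,Q,\varepsilon$ in this range, regret $\varepsilon T+O(\sqrt T)$ thus requires $\Omega(\sqrt T)$ conversations, so logarithmic schedules are insufficient. This lower bound uses an exponentially large pool and an oracle that sees the conversation history.

**Theorem 3 (Exact Exchange Rate).** *Let $d\to\infty$, with $\mathcal K$ containing an orthonormal basis, $A\ge2$ and $\log A=o(d)$. Suppose that $B/d^2\to b$ and $(\log Q)/d\to r$, where $b,r\in[0,\infty)$ are not both zero. Put*
$$\rho=\sqrt{1-\frac{e^{-2r}}{1+b}}.$$
*For every fixed $\varepsilon<\rho$, we have $L_A(B,Q)\to\varepsilon/\rho$.*

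**Remark 4.** The two budgets enter only through $\log Q+\frac d2\log(1+B/d^2)$. The second summand is the largest mutual information that $B$ answers can carry about $\theta\sim\mathcal N(0,I/d)$. In this limit, one nat learned from the user is worth exactly one nat of search. With subexponentially many calls, the loss is $\varepsilon\sqrt{1+1/b}$.

**Theorem 4 (Hardness without Conversations).** *Each Boolean formula $\varphi$ can be assigned a pool $\mathcal A_\varphi\subset\mathbb R^d$, with $d$ and $\log|\mathcal A_\varphi|$ polynomial in $|\varphi|$, such that:*

1. *Given $\varphi$, an oracle with $\varepsilon\le d^{-c}$ runs in polynomial time.*
2. *Unless NP = RP, no randomized polynomial-time policy without conversations achieves $\Pr[R\le T/2]\ge3/4$ for all $\varphi$ and $\theta$ at a polynomial horizon. This holds even if the policy is given $\varphi$ and may show any arm of the pool.*

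**Remark 5.** On the same pools, RACE with $d^2$ coordinate questions has regret $O(d^{-c}T)$ at polynomial horizons, by Theorem 1. It uses polynomially many arithmetic operations.

## 5 Related Work

Zhang et al. (2020) introduced conversational contextual bandits. Wang et al. (2023) and Liu et al. (2025) studied key-term selection. Li, Liu and Lui (2024) and Dai et al. (2025) treated heterogeneous agents. These works give the learner direct access to its arms. We take the reward model and the motivating question from Dai et al., and our proofs use none of their theorems.

With an exact oracle, efficient learning needs no conversations (Dani, Hayes and Kakade 2008; Agrawal and Goyal 2013). Gopalan (2026) attains $O(d\sqrt T)$ regret with one call per round. We claim no novelty for the exact-oracle case. RACE combines Thompson-type perturbations, greedy design updates (Fedorov 1972), and gap-sensitive Gaussian widths related to those of Wagenmaker, Katz-Samuels and Jamieson (2021).

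Approximate optimization has also been studied. Kakade, Kalai and Ligett (2009) consider multiplicative guarantees. Yang et al. (2022) use approximate inner-product search to speed up bandit algorithms. Zhang, Hadiji and Combes (2025) show that approximating the LinUCB step can cause linear regret.

The closest lower bound is by Foster, Mhammedi and Rohatgi (2025), who show that exploration through an LLM sampling oracle requires many calls when coverage is poor. The case $B=0$ of Theorem 1(2) uses the same idea of a hidden good response. Its factor $\sqrt{d/\log Q}$ is familiar from oracle approximation of diameters (Brieden et al. 2001). The dependence on conversations and key terms, the matching upper bounds, and the decoy construction for Theorem 2 are, to our knowledge, new.

Dong, Jhunjhunwala and Kanoria (2026) balance the precision of a user's message against the length of a recommendation list in high dimension. Their geometry is close to that of Theorem 3, which concerns worst-case regret under approximate retrieval and adaptive questions. Brukhim et al. (2025) prove NP-hardness of bandit learning for a general reward class. Theorem 4 uses the device of encoding a witness with a list-decodable code (Kumar and Sivakumar 1999).

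## 6 Conclusion and Future Work

Under approximate retrieval, polynomially many conversations can replace exponentially many oracle calls. For any key-term set, the trade-off is governed by an A-optimal design in which $\log Q$ acts as prior precision.

The separation relies on retrieval error and does not apply to pools that can be scanned. The results are theoretical and assume Gaussian noise. Open questions include the excess loss for memoryless oracles or general key-term sets, and the exact constant for exponentially large pools.

## A Proof Appendix

### A.1 Facts

The following standard results are used without proof.

**Fact 1 (Gaussian vectors).** Let $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma\ne0$, and let $t>0$.

- (a) $\Pr[\|Z\|>\sqrt{\operatorname{tr}\Sigma}+t]\le e^{-t^2/(2\|\Sigma\|)}$.
- (b) $\Pr[\|Z\|^2\le t\operatorname{tr}\Sigma]\le\sqrt{et}$.
- (c) (Anderson's inequality.) Decreasing $\Sigma$ in the Loewner order does not decrease the probability of a symmetric convex set.
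- (d) $\frac14e^{-t^2}\le\Pr[\mathcal N(0,1)\ge t]\le e^{-t^2/2}$.

**Fact 2 (Gaussian posteriors).** A Gaussian prior on $g$ stays Gaussian under adaptively chosen observations $\langle z,g\rangle+\mathcal N(0,\sigma^2)$, with $\sigma\ge0$. An observation reduces the current covariance $\Sigma$ by $\Sigma zz^\top\Sigma/(\sigma^2+z^\top\Sigma z)$, where $0/0=0$. The posterior means form a martingale whose increment has this conditional covariance. If $\sigma=1$, the precision increases by $zz^\top$.

**Fact 3 (The sphere).** Let $h$ be uniform on the unit sphere of $\mathbb R^d$ and let $u$ be a unit vector. Then $\Pr[|\langle h,u\rangle|\ge t]\le2e^{-dt^2/2}$. For fixed $t\in(0,1)$, we have $\Pr[\langle h,u\rangle\ge t]=(1-t^2)^{d/2}e^{o(d)}$. The sphere has a $\frac12$-net of size at most $5^d$.

**Fact 4 (List decoding; Sudan, Trevisan and Vadhan 2001).** For every $n$ and $\gamma\in(0,1)$, there is a code $\mathrm{Enc}:\{0,1\}^n\to\{\pm1\}^d$ with $d=\operatorname{poly}(n,1/\gamma)$. In time $\operatorname{poly}(n,1/\gamma)$ one can encode a message, or list all $z$ with $\langle y,\mathrm{Enc}(z)\rangle\ge\gamma d$ for a given $y\in\{\pm1\}^d$.

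### A.2 Proof of the Upper Bound in Theorem 1

If $T\le2S$, then $R\le4MS$ and the claim holds. Assume $T>2S$, and let $P$ be the number of phases. Since $\sum_{p<P}2n_p=2(n_P-S)<T$, we have $n_P<T$ and $P\le\log_2T\le S$. Also $\lambda\ge\max\{1,q/4\}$.

**Lemma 1 (Question Order).** *For $t\in(0,1]$, $\operatorname{tr}\Lambda_{\lfloor tB\rfloor}^{-1}\le1+12\Psi/t$.*

*Proof.* Put $a_i=\operatorname{tr}\Lambda_i^{-1}$ and $g_i=\max_k\|\Lambda_i^{-1}k\|^2$. Since $\Lambda_i\succeq I$, the Sherman–Morrison formula gives $g_i/2\le a_i-a_{i+1}\le1$.

Let $\pi$ attain $\Psi$ and put $H=\lambda I+BV_\pi$. Then $\operatorname{tr}H^{-1}\le4\Psi$. By Cauchy–Schwarz,
$$a_i^2\le\operatorname{tr}(H^{-1})\operatorname{tr}(H\Lambda_i^{-2})\le4\Psi(a_i+Bg_i).$$
For $i<n:=\lfloor tB\rfloor+1$, it follows that
$$\frac1{4\Psi}\le\frac1{a_n}+2B\Big(\frac1{a_{i+1}}-\frac1{a_i}\Big).$$
Averaging over $i=0,\dots,n-1$ gives $a_n\le4\Psi(1+2B/n)\le12\Psi/t$. Finally, $a_{n-1}\le a_n+1$. ∎

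**Lemma 2 (Planning).** *Every phase has at most $S$ planning steps, and $\sum_xu_m(x)\le n_p$ throughout.*

*Proof.* An update multiplies the total weight by $1-\frac1{4d}$ and adds less than $n_p/(4d)$. This proves the second claim. It also gives $V\preceq(1+N)\Lambda_{b_p}$.

The updated matrix satisfies
$$V'\succeq\Big(1-\frac1{4d}\Big)\Big(V+\frac1s\sum_mx_mx_m^\top\Big).$$
Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, we get $\det V'\ge\frac34\cdot2\det V$. There are thus at most $d\log(1+N)/\log(3/2)\le S-1$ updates. ∎

The resource claims follow. A rounded plan takes at most $n_p+S\le2n_p$ rounds. There are at most $2JMS^2\le Q$ calls and $\sum_{p<P}b_p\le B$ questions. If $B\le N$, then $b_p\le Mn_p$. Each of the at most $SP$ planning steps transmits $O(d^2M)$ scalars.

We measure estimation error by
$$f_m(z)=\max_{x\in\mathcal A_m}\big\{|\langle z,x\rangle|-\Delta_m(x)\big\}.$$
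This function is convex, even and nonnegative, with $f_m(0)=0$. For each planning step of agent $m$, define the closed symmetric convex set
$$\mathcal C=\{z:f_m(8z)\le\max_jf_m(8\zeta_j)\}.$$
Put $\alpha=\sqrt{2\log(AJ^2)}$ and $\omega_p=C\sqrt{1+\Psi T/n_p}$, with $C$ sufficiently large.

**Lemma 3 (Good Event).** *With probability at least $1-\delta$, the following hold for all agents.*

- *(a) In every planning step, $|\langle\zeta_j,x\rangle|\le\alpha\|x\|_{V^{-1}}$ for all $j$ and all $x\in\mathcal A_m$.*
- *(b) Every query of phase $p$ has norm at most $\omega_p$.*
- *(c) For $p<P$, $\hat\theta_p-\theta\in2\mathcal C$, where $\mathcal C$ is the set of the last planning step of phase $p$.*

*Proof.* There are at most $MS^2$ pairs of an agent and a step. For each pair, (a) fails with probability at most $2/J$.

At the end of a phase,
$$\hat\theta_p-\theta=e_p-\lambda V^{-1}\theta .$$
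Given the plan, $e_p$ is a centered Gaussian vector. Its covariance is at most $V^{-1}$, because $u^2/\lceil u\rceil\le u$.

By Fact 1(a), each $\zeta_j$ and each $e_p$ has norm at most $3+\sqrt{\operatorname{tr}V^{-1}}$, except with probability $J^{-2}$. Also $\|\theta-\lambda V^{-1}\theta\|\le1$. Part (b) now follows from Lemma 1, since $V\succeq\Lambda_{b_p}$ and $n_{p-1}=n_p/2$.

For (c), let $\gamma_V$ denote the law $\mathcal N(0,V^{-1})$ and put $\eta=\frac14e^{-\lambda}=1/(4\sqrt J)$. The event $\gamma_V(\mathcal C)\le1-\eta$ requires the distribution function of $f_m(8\zeta)$ to be at most $1-\eta$ at all $J$ samples. Its probability is at most $(1-\eta)^J\le4/\sqrt J$.

Suppose $\gamma_V(\mathcal C)>1-\eta$. Then $\mathcal C$ contains every $z$ with $\|z\|_V\le\sqrt\lambda$. Otherwise a half-space containing $z$ would miss $\mathcal C$, and by Fact 1(d) it would have measure at least $\eta$. In particular, $-\lambda V^{-1}\theta\in\mathcal C$. By Fact 1(c), $e_p\in\mathcal C$ except with conditional probability $\eta$. Convexity gives (c).

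The total failure probability is at most $9MS^2/\sqrt J\le\delta$. ∎

Put $F_{m,p}=f_m(2(\hat\theta_p-\theta))$. One inequality controls both the next error and the gap of the selected arm.

**Lemma 4 (One Planning Step).** *On the good event, every planning step of phase $p$ satisfies*
$$\tfrac32\max_jf_m(8\zeta_j)+\tfrac12\Delta_m(x_m)\le F_{m,p-1}+12\alpha\|x_m\|_{V^{-1}}+\varepsilon\omega_p. \tag{2}$$

*Proof.* Write $\hat\theta=\hat\theta_{p-1}$ and $F=F_{m,p-1}$. Both signs of each perturbation are queried, and $x_m$ has the best score. By (1), for every $x\in\mathcal A_m$ and every $j$,
$$\langle\hat\theta,x\rangle+12|\langle\zeta_j,x\rangle|\le\langle\hat\theta,x_m\rangle+12\alpha\|x_m\|_{V^{-1}}+\varepsilon\omega_p .$$
Every arm satisfies $|\langle\hat\theta-\theta,x\rangle|\le(\Delta_m(x)+F)/2$. Hence
$$\langle\hat\theta,x-x_m\rangle\ge-\tfrac32\Delta_m(x)+\tfrac12\Delta_m(x_m)-F.$$
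Substitute this bound and maximize over $x$ and $j$. ∎

To finish, define
$$U_p=24\alpha\sqrt{dM/n_p}+M\varepsilon\omega_p,\qquad Z_p=\sum_mF_{m,p-1}+U_p .$$
At the last planning step, $\sum_m\|x_m\|_{V^{-1}}\le2\sqrt{dM/n_p}$. The right sides of (2) then sum to at most $Z_p$.

Lemma 3(c) and convexity give $F_{m,p}\le\frac12\max_jf_m(8\zeta_j)$. Therefore $Z_{p+1}\le Z_p/3+U_{p+1}$. Since $n_{p+1}=2n_p$ and $F_{m,0}\le2$,
$$\sum_pn_pZ_p\le3\Big(2MS+\sum_pn_pU_p\Big)\le C\Big(MS+\alpha\sqrt{dN}+\varepsilon N\sqrt{1+\Psi}\Big). \tag{3}$$

It remains to bound the regret of phase $p$. Number its updates backwards as $i=0,1,\dots$. Update $i$ has a value $s_i>4d/n_p$ and final weight $v_i=(1-\frac1{4d})^i/s_i$. Thus
$$\sum_iv_i\le n_p,\qquad\sum_iv_i\sqrt{s_i}\le2\sqrt{dn_p}.$$
By (2), the gaps of the $M$ arms in update $i$ sum to at most
$$2\Big(\sum_mF_{m,p-1}+M\varepsilon\omega_p+12\alpha\sqrt{Ms_i}\Big).$$
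The weighted plans therefore cost at most $2n_pZ_p$. Rounding adds at most $2MS$, and filling the phase adds at most $4n_pZ_p$. Hence $R\le6\sum_pn_pZ_p+2MSP$, and (3) completes the proof. ∎

### A.3 Proof of the Lower Bound in Theorem 1

Give every agent the pool $\{0,v\}$. The oracle returns $v$ if $\langle w,v\rangle>\varepsilon\|w\|$, and returns $0$ otherwise. If $\theta$ is a unit vector and $v=\varepsilon\theta$, then $v$ is never returned and $R=\varepsilon N$. It thus suffices to force regret $cN\min\{1,\varepsilon\sqrt\Psi\}$.

**The prior.** Let $\Lambda=qI+BV_\pi$ attain $\Psi$. Moving $\pi$ toward a single key term cannot decrease the objective. Differentiating gives
$$q\operatorname{tr}\Lambda^{-2}+B\max_k\|\Lambda^{-1}k\|^2\le\Psi. \tag{4}$$
Put $D=\min\{\varepsilon\Psi^{-1/2},\Psi^{-1}\}\Lambda^{-1}$. Then
$$\operatorname{tr}D=\min\{1,\varepsilon\sqrt\Psi\},\qquad q\operatorname{tr}D^2+B\max_k\|Dk\|^2\le\varepsilon^2 .$$

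Let $D$ have eigenvalues $d_i$. In the same eigenbasis, define $H$ and $G$ by the eigenvalues
$$\tfrac1{10}\min\{\sqrt{d_i},\varepsilon/\sqrt q\}\qquad\text{and}\qquad\tfrac1{10}\max\{\sqrt{d_i},d_i\sqrt q/\varepsilon\},$$
respectively. They satisfy
$$HG=\frac D{100},\qquad\operatorname{tr}H^2\le0.01,\qquad\operatorname{tr}G^2\le0.02,\qquad\|H\|\le\frac{\varepsilon}{10\sqrt q}.$$

Draw $g\sim\mathcal N(0,I)$ and set $\theta=Gg$, $v=Hg$. By Markov's inequality, both lie in the unit ball except with probability $0.03$. By Fact 1(b), $\langle\theta,v\rangle\ge10^{-4}\operatorname{tr}D$ except with probability $0.17$.

**The blind run.** Consider the run in which every call returns $0$. It agrees with the real run until some query has $\langle w,v\rangle>\varepsilon\|w\|$. In the blind run, only conversations carry information about $g$.

Given its whole transcript and the policy's randomness, $g\sim\mathcal N(\mu,\Sigma)$. If $k_1,k_2,\dots$ are the questions asked, then
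$$I\succeq\Sigma=\Big(I+\sum_iGk_ik_i^\top G\Big)^{-1}\succeq I-\sum_iGk_ik_i^\top G .$$
Since $\mathbb E\mu\mu^\top=I-\mathbb E\Sigma$,
$$\mathbb E\|H\mu\|^2\le B\max_k\|HGk\|^2\le10^{-4}\varepsilon^2 .$$
So $\|H\mu\|\le\varepsilon/2$ except with probability $0.001$.

The conditioning fixes all queries. By Fact 1(d), they all satisfy $\langle w,H(g-\mu)\rangle\le\varepsilon\|w\|/2$, except with probability $Qe^{-12.5q}<0.001$.

With probability above $1/2$, the instance is therefore valid, $v$ is never returned, and $R\ge10^{-4}N\operatorname{tr}D$. Averaging over $g$ yields a fixed valid instance with the same guarantee. ∎

Unit-length arms require only one extra coordinate $e_0\perp\theta$. Use the pool $\{e_0,-e_0,v+\sqrt{1-\|v\|^2}\,e_0\}$, and return the better of $\pm e_0$ in place of $0$.

*Calculations for Remark 2.* We always have $\Psi\ge d^2/\operatorname{tr}\Lambda\ge d^2/(dq+B)$, and the uniform design on an orthonormal basis attains this value. Under the coverage condition, $\max_k\|\Lambda^{-1}k\|\ge\beta\|\Lambda^{-1}\|\ge\beta\Psi/d$. Then (4) gives $q\Psi^2/d+B\beta^2\Psi^2/d^2\le\Psi$. In the third case, $\Lambda$ has at least $h$ eigenvalues equal to $q$.

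### A.4 Proof of the Upper Bound in Theorem 2

For small $c_0$, the hypotheses force $d$ to be large and $4\le q\le d$. Let $x^*$ be an optimal arm.

**A subspace routine.** Fix $\nu\in(0,1)$ and start with $E=\{0\}$. Let $\Pi$ project onto $E^\perp$ and put $\theta_E=\theta-\Pi\theta$. Issue a batch of queries. If some answer has $\|\Pi x\|>\nu$, add one such answer to the span $E$ and repeat. Otherwise stop. There are at most $d+1$ batches.

The arms spanning $E$ have smallest singular value at least $(\nu/\sqrt d)^d$. Showing them for a number of rounds depending only on $d$ and $\nu$ estimates every successive $\theta_E$ within $\nu$, with total failure probability $0.01$. These rounds cost $o(T)$.

Replacing $\theta_E$ by its estimate in a query worsens (1) by at most $3\nu$. Below, $o_\nu(1)$ denotes errors that vanish as $\nu\to0$, uniformly over instances.

When $B\ge d$, asking about each basis vector $\lfloor B/d\rfloor$ times gives an estimate $y$ with isotropic Gaussian error. With probability at least $0.99$,
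$$\|y-\theta\|\le3d/\sqrt B. \tag{5}$$
When $B<d$, the first term attains the minimum in $\Gamma$, and (5) is not needed.

**First and third terms.** Split the coordinates into $\lceil d/h\rceil$ blocks of size at most $h=\lfloor q/4\rfloor$. Let $\mathcal U$ be the union of $\frac12$-nets of the blocks' unit spheres. Then $|\mathcal U|\le d\sqrt Q$. Considering the heaviest block shows that, for every $z$,
$$\max_{u\in\mathcal U}\langle u,z\rangle\ge\kappa\|z\|,\qquad\kappa=\tfrac12\sqrt{h/d}.$$

Suppose $\|y-\theta\|\le\varrho$. Run the routine with the batches
$$w_u=\theta_E+\Pi(y+\varrho u/\kappa),\qquad u\in\mathcal U.$$
This takes at most $(d+1)d\sqrt Q\le Q$ calls. Each error $\eta_u=w_u-\theta$ lies in $E^\perp$ and has norm at most $2\varrho/\kappa$.

In the last batch, apply the net property to $z=\Pi(x^*-\varepsilon\theta)$. It gives a $u$ with $\langle\eta_u,x^*-\varepsilon\theta\rangle\ge0$. Every $\eta$ satisfies
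$$\|\theta+\eta\|\le1+\langle\theta,\eta\rangle+\min\{2\|\eta\|,\|\eta\|^2/2\},$$
by the triangle inequality and by $t\le(1+t^2)/2$.

The answer $x$ to $w_u$ has $\langle\eta_u,x\rangle=o_\nu(1)$. So (1) gives
$$\Delta(x)\le\varepsilon\|w_u\|-\langle\eta_u,x^*\rangle+o_\nu(1)\le\varepsilon+\varepsilon\min\{4\varrho/\kappa,\,2\varrho^2/\kappa^2\}+o_\nu(1).$$
The estimate of $\theta_E$ determines the value of every answer in the last batch within $2\nu$. Commit to the best one. Taking $y=0$ and $\varrho=1$ gives the first term of $\Gamma$. Taking $y$ from (5) gives the third.

**Second term.** Run the routine with batches $\pm\Pi z_1,\dots,\pm\Pi z_d$, where the $z_j$ are fresh uniform unit vectors. At termination, (1) shows that each $z_j$ in the last batch satisfies
$$\max_{x\in\mathcal A}|\langle\Pi z,x\rangle|\le\varepsilon+\nu. \tag{6}$$
Call $E$ bad if a uniform unit vector $z$ violates (6) with probability above $0.1$. The routine stops at a bad subspace with probability at most $(d+1)0.9^d<0.01$.

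Only now hold the conversations, so that the direction of $y-\theta$ is uniform and independent of $E$. Query $\theta_E+\Pi y$ and commit to the answer. With probability above $3/4$, (5) and (6) bound its gap by
$$\varepsilon+3\varepsilon\|y-\theta\|+o_\nu(1)\le\varepsilon+9\varepsilon d/\sqrt B+o_\nu(1).$$
Let $\nu\to0$, choose the best of the three policies, and use $L_\infty\le2$. ∎

### A.5 Proof of the Lower Bound in Theorem 2

Theorem 1 gives $L_\infty\ge c_1\min\{1,\varepsilon\Gamma\}$ for an absolute $c_1$. If $\Gamma\ge2/c_1$ and $c_0\le c_1/2$, this is at least $2\varepsilon$, and the claim follows. If $\Gamma<2/c_1$ and $B<d^2$, monotonicity in $B$ reduces the claim to $B=d^2$, where $\Gamma=1$. We may therefore assume $B\ge d^2$.

The oracle will imitate the hidden arm by a decoy built from the posterior mean. Showing a decoy reveals information about $\theta$, so the oracle changes it only rarely.

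**The instance.** Put $n=d-1$ and
$$a=\frac n{40\sqrt B},\qquad\tau=\sqrt{q/n},\qquad\psi=\min\Big\{2,\frac a{400\tau^2}\Big\},\qquad\phi=5\tau\psi .$$
For small $c_0$ we have $\psi\ge64a$. Hence $4a^2+\phi^2\le a\psi/8$.

Fix a unit vector $e_0$ and draw $g\sim\mathcal N(0,I/n)$ in $e_0^\perp$. Set
$$\theta=\sqrt{1-4a^2}\,e_0+ag,\qquad v=\varepsilon\big(\sqrt{1-\phi^2}\,e_0+\psi g\big).$$
Let $\mathcal G$ be a finite $\tau$-net of the ball of radius $1/4$ in $e_0^\perp$, contained in that ball and containing $0$. The pool consists of $v$ and the decoys $\varepsilon\psi\bar g$, for $\bar g\in\mathcal G$.

By Chebyshev's inequality, $\frac12\le\|g\|^2\le4$ except with probability $8/n$. On this event $\|\theta\|\le1$ and $\|v\|\le5\varepsilon\le1$.

**The oracle.** It maintains an anchor $\mu'$ and a net point $\bar g$, both initially zero. An *observation* is either a conversation answer or the exact value $\langle g,\bar g\rangle$ of a newly chosen net point. Let $\mu$ be the posterior mean of $g$ given the observations, computed as in Fact 2.

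After each observation, the oracle checks whether $\|\mu-\mu'\|>\tau$, $\|\mu\|\le1/4$, and fewer than $n$ updates have occurred. If all three hold, it makes an update. It sets $\mu'=\mu$, moves $\bar g$ to a nearest net point, and observes $\langle g,\bar g\rangle$. This observation triggers the check again.

On a query, the oracle returns the current decoy if that satisfies (1), and an exact maximizer otherwise.

We analyze the blind run, in which the decoy is always returned. Condition on the policy's randomness and on the reward noise. Rewards are then determined by the observations. So Fact 2 applies, and the posterior covariance is always at most $I/n$.

**Few updates occur.** Let $K$ be the number of updates and put $\sigma^2=\mathbb E\|\mu_{\rm final}\|^2$. By Fact 2, a conversation adds at most $a^2/n^2$ to the expected squared norm of $\mu$. An exact observation adds at most $1/n$.

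Increments of $\mu$ between successive update times are orthogonal in $L^2$, and each completed one has norm above $\tau$. Therefore
$$\tau^2\,\mathbb EK\le\sigma^2\le\frac1{1600}+\frac{\mathbb EK}n .$$
Since $\tau^2\ge2/n$, we obtain $\sigma^2\le1/800$ and $\mathbb EK\le n/1600$.

By the inequalities of Doob and Markov, $\sup\|\mu\|\le1/4$ and $K<n$, except with probability $0.03$. On this event, $\|\mu-\bar g\|\le2\tau$ at every query.

**The decoy is always a valid answer.** Write a query as $w=w_0e_0+w'$ with $w'\perp e_0$. Apply Fact 1(d) to the posterior at each query. Except with probability $Q^{-7/2}$, all queries satisfy $\langle w',g-\mu\rangle\le3\tau\|w'\|$. Then
$$\langle w,v-\varepsilon\psi\bar g\rangle\le\varepsilon\big(\sqrt{1-\phi^2}\,|w_0|+\phi\|w'\|\big)\le\varepsilon\|w\| .$$
Any two decoys are within distance $\varepsilon\psi/2\le\varepsilon$. So (1) holds, and the real run equals the blind run.

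**The loss.** Every decoy has gap at least
$$\varepsilon\Big(1-4a^2-\phi^2+a\psi\|g\|\big(\|g\|-\tfrac14\big)\Big)\ge\varepsilon\big(1+a\psi/8\big).$$
Moreover, $a\psi\ge c\min\{d/\sqrt B,\,d^3/(qB)\}$. All the events above hold together with probability above $1/2$. Averaging over $g$ gives a fixed instance. ∎

### A.6 Proof of Theorem 3

**Lower bound.** Fix $t\in(\rho,1)$ and $\sigma\in(0,1)$. Use the two-arm pool and oracle of Appendix A.3 with
$$g\sim\mathcal N(0,I),\qquad\theta=\frac{\sigma g}{\sqrt d},\qquad v=\frac{\varepsilon g}{t\|g\|}.$$
The instance is valid with probability $1-o(1)$. A query reveals $v$ only if its cosine with $g$ exceeds $t$.

After the blind run, the posterior $\mathcal N(\mu,\Sigma)$ has $\operatorname{tr}\Sigma^{-1}\le d+B/d$. Hence $\det\Sigma^{-1}\le(1+B/d^2)^d$. The log ratio of posterior to prior density at $g$ is
$$\tfrac12\log\det\Sigma^{-1}+\tfrac12\|g\|^2-\tfrac12\|g-\mu\|_{\Sigma^{-1}}^2 .$$
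Both squared norms have the $\chi^2_d$ distribution. So the ratio is at most $(1+B/d^2)^{d/2}e^{d^{2/3}}$ with probability $1-o(1)$.

The transcript fixes the queries. Changing measure to the prior and using Fact 3, the probability that $v$ is revealed is at most
$$o(1)+Q\,(1+b)^{d/2}(1-t^2)^{d/2}e^{o(d)}.$$
This tends to zero because $t>\rho$. The loss per round is thus $\sigma\varepsilon/t-o(1)$ with probability $1-o(1)$. Let $t\downarrow\rho$ and $\sigma\uparrow1$.

**Upper bound.** It suffices to retrieve one arm with a small gap. As $T\to\infty$, the at most $Q$ retrieved arms can be compared to any accuracy at cost $o(T)$.

If $b>0$, ask about the basis vectors equally often. This gives $y=\theta+\xi$, with $\xi$ isotropic Gaussian and $\|\xi\|^2\to1/b$ in probability. If $b=0$, set $y=0$ and omit all terms involving $\xi$. Put $z=\theta-b\xi$. We may assume $\theta\ne0$, so $z\ne0$ almost surely.

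Suppose $r>0$. Fix $r'\in(0,r)$ and $t_0>0$ with $t_0^2<1-e^{-2r'}$. Draw $\lceil e^{r'd}\rceil$ independent uniform unit vectors $h_j$. Query every $\alpha_1y+\alpha_2h_j$ with $\alpha_1,\alpha_2\in d^{-1}\mathbb Z\cap[0,d]$. For large $d$ this takes at most $Q$ calls.

By Fact 3, with probability $1-o(1)$ some $h_j$ has cosine $t\ge t_0$ with $z$. The first such vector can be written as
$$h=t\,z/\|z\|+\sqrt{1-t^2}\,h',$$
where, given $\xi$ and $t$, the vector $h'$ is uniform on the unit sphere of $z^\perp$. One of the queries is within $o(1)$ of
$$w=\frac{by+t\|z\|h}{b+t^2}=\theta+\frac{b(1-t^2)\xi+t\sqrt{1-t^2}\,\|z\|h'}{b+t^2}.$$

Because $\log A=o(d)$, Facts 1 and 3 give $\max_{x\in\mathcal A}|\langle w-\theta,x\rangle|=o(1)$ in probability. The pairwise inner products of $\theta,\xi,h'$ are also $o(1)$, and $\|z\|^2\le1+b+o(1)$. These estimates are uniform over instances. Therefore
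$$\|w\|^2\le1+\frac{b(1-t^2)^2+t^2(1-t^2)(1+b)}{(b+t^2)^2}+o(1)=\frac{1+b}{b+t^2}+o(1).$$

By (1), the answer has gap at most $\varepsilon\sqrt{(1+b)/(b+t_0^2)}+o(1)$. Letting $t_0^2\uparrow1-e^{-2r}$ gives $\varepsilon/\rho$. If $r=0$, the single query $w=y$ gives the same calculation with $t=0$. ∎

### A.7 Proof of Theorem 4

Pad $\varphi$ so that it has $n=|\varphi|\ge2$ variables. Put $\varepsilon=1/n$ and take the code of Fact 4 with $\gamma=\varepsilon^2/4$. Then $d$ is polynomial in $n$, so $\varepsilon\le d^{-c}$. Define
$$\mathcal A_\varphi=\{0\}\cup\{\mathrm{Enc}(z)/\sqrt d:\ z\text{ satisfies }\varphi\}.$$

**Retrieval.** Let $w$ be a unit query and put $t=2/(\varepsilon\sqrt d)$. Coordinates with $|w_i|>t$ contribute at most $\sum_iw_i^2/(t\sqrt d)=\varepsilon/2$ to the score of any arm. Set them to zero and divide by $t$ to obtain $y\in[-1,1]^d$. Every arm with score above $\varepsilon$ then has $\langle y,\mathrm{Enc}(z)\rangle\ge\gamma d$.

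The vector $y$ is the mean of $(\operatorname{sign}(y_i-u))_i$ for $u$ uniform on $[-1,1]$. It is thus a convex combination of at most $d+1$ explicit sign vectors. One of them has inner product at least $\gamma d$ with $\mathrm{Enc}(z)$.

List-decode all these sign vectors and discard the messages that do not satisfy $\varphi$. Return the best of the remaining arms and $0$. The answer is exact if the optimal score exceeds $\varepsilon$. Otherwise its score is nonnegative, so (1) again holds.

**Hardness.** Suppose a policy as in part 2 exists. Run it on $\varphi$ with pure-noise rewards, and accept if it ever shows a nonzero arm of $\mathcal A_\varphi$. Membership can be checked by decoding. An unsatisfiable formula is never accepted.

If $z$ satisfies $\varphi$, consider $\theta=\mathrm{Enc}(z)/\sqrt d$. The simulation agrees with this instance until the first nonzero arm is shown. Showing only $0$ has regret $T$. So the simulation accepts with probability at least $3/4$, less a negligible error from sampling the noise to finite precision. This places SAT in RP. ∎
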